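# Pooling Doubles the Order of Graph Neural Networks on Graphs with Bounded Color Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks gain expressivity by enlarging the input graph, whereas pooling shrinks it. We determine what can be achieved by enlarging once and then only shrinking. We consider lifts of order $r\ge2$, whose nodes and edges each depend on at most $r$ color classes of the input. They are followed by deterministic pooling that forms disjoint clusters from adjacency and common neighbors. We prove that these networks separate exactly the pairs of graphs that the 3-dimensional Weisfeiler-Leman (WL) test separates on lifts of the same order. Consequently, for every $n$-node graph with color classes of bounded size, an explicit network on $O(n^r)$ nodes and edges separates it from every graph that $2r$-WL separates it from. The first layer depends on the given graph, and the constant depends on $r$ and the class size. The level $2r$ is optimal, as no lift of order $r$ lets such pooling match $(2r+1)$-WL. Without pooling, or with deterministic edge contraction alone, no lift of order $r$ matches even $(r+2)$-WL.

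## 1 Introduction

Message-passing neural networks (MPNNs) cannot distinguish more graphs than color refinement does (Morris et al., 2019; Xu et al., 2019). Higher-order graph neural networks (GNNs) overcome this by processing tuples of nodes (Morris et al., 2019; Maron et al., 2019). Many of them are equivalent to an MPNN on a transformed graph (Otto, 1997; Jogl et al., 2023), which we call a *lift*. The standard lift for level $r$ of the Weisfeiler-Leman (WL) hierarchy has size $\Theta(n^r)$, so every further level costs a factor of $n$.

Pooling works in the opposite direction. Bianchi & Lachi (2023) gave conditions under which it preserves expressivity. Lachi et al. (2025) discovered that it can also add expressivity: merging adjacent nodes can turn two WL-equivalent graphs into distinguishable ones. Sbicego et al. (2026) obtain further separations by processing the interior of clusters. These results show that some additional pairs are separated, but they do not guarantee any higher WL level. Lachi et al. also leave open how to bound the gain from above. It is therefore not known whether shrinking a graph can replace part of the enlargement that higher-order GNNs pay for.

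Related work uses considerably stronger operations. Deep Weisfeiler Leman (Grohe et al., 2021) alternates contraction with the creation of new nodes, and refines all pairs of nodes after every step. It is equivalent to choiceless polynomial time, which handles small abelian color classes completely (Abu Zaid et al., 2014). Roberson & Seppelt (2024) analyze a refinement on pairs of $r$-tuples, and Kunisky & Sawczuk (2026) study higher WL levels on line graphs and their generalizations. All of these store a color for every *pair* of nodes of the transformed graph, or for longer tuples. For bounded color classes, isomorphism itself is decidable in polynomial time (Furst et al., 1980), but that algorithm works with an ordering of the nodes, which an equivariant network does not have.

In this work, we show that pooling can do the work of these pair colors without storing them. We use the reduce and connect functions of Lachi et al., and let the select function inspect common neighbors. Our main theorem states that, ranging over all lifts of a fixed order $r\ge 2$, such pooled MPNNs separate exactly the same pairs as 3-WL. One explicit lift suffices, and it has size $O(n^r)$ when color classes are bounded. This setting contains the classical hard instances for the WL hierarchy (Cai et al., 1992). We deduce that pooling reaches $2r$-WL and in general does not reach $(2r+1)$-WL. We also prove that deterministic edge contraction does not reach $(r+2)$-WL. Our networks depend on one of the two graphs being compared, while the negative results hold even for networks that depend on both.

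## 2 Preliminaries

Graphs are finite and simple, and $\{\!\{\cdot\}\!\}$ denotes a multiset. Input graphs have colored nodes, and isomorphisms preserve colors. For a set $S$ of colors, $\mathcal G[S]$ is the subgraph induced by the nodes with a color in $S$. Whenever we compare two input graphs, we assume that each color occurs equally often in both, since otherwise counting colors separates them.

Throughout, $r\ge2$ is fixed, and $\mathcal S$ is the family of all sets of at most $r$ of the occurring colors. For relations, we write $Q(x)=\{z:(x,z)\in Q\}$ and $Q\circ Q'=\{(x,y):y\in Q'(z)\text{ for some }z\in Q(x)\}$.

### 2.1 The Weisfeiler-Leman Hierarchy

We number the levels as is common for GNNs, so that 2-WL has the power of color refinement. We use the following characterization (Cai et al., 1992; Hella, 1996).

**Definition 2.1** ($m$-WL). The bijective game is played on two graphs with $m$ pairs of pebbles. In each round, Spoiler picks up a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator loses if the pebbles do not define a partial isomorphism. The graphs are **$m$-WL equivalent** if Duplicator can play forever. Otherwise, $m$-WL **separates** them.

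Our examples are Cai-Fürer-Immerman (CFI) graphs. Let $\Gamma$ be a connected graph, let $E(v)$ be the set of edges at a vertex $v$, and let $b\in\mathbb F_2^{V(\Gamma)}$. The CFI graph has a node $(v,a)$ of color $v$ for every $a\in\mathbb F_2^{E(v)}$ with $\sum_e a_e=b_v$. Two nodes $(v,a)$ and $(w,a')$ are adjacent if $vw\in E(\Gamma)$ and $a_{vw}=a'_{vw}$. We write $\mathcal X_0(\Gamma)$ for $b=0$, and $\mathcal X_1(\Gamma)$ for $b=\mathbf 1_{v_0}$ with a fixed vertex $v_0$.

**Fact 2.2** (Cai et al., 1992; Dawar & Richerby, 2007; see Grohe et al., 2023, for this variant). *The graphs $\mathcal X_0(\Gamma)$ and $\mathcal X_1(\Gamma)$ are not isomorphic. For $m\ge3$, they are separated by $m$-WL if and only if $\Gamma$ has treewidth less than $m$.*

An edge set $f\in\mathbb F_2^{E(\Gamma)}$ acts by the *flip* $(v,a)\mapsto(v,a+f|_{E(v)})$. Let $\partial f$ be its vector of degree parities. If $\partial f=0$, the flip is an automorphism of both graphs. If $\partial f=\mathbf 1_{v_0}+\mathbf 1_w$, we say that $f$ has its *hole* at $w$. The flip then restricts to an isomorphism $f|_S:\mathcal X_0[S]\to\mathcal X_1[S]$ whenever $w\notin S$. Adding an edge $ww'$ to $f$ moves the hole to $w'$ and changes the flip only on the colors $w$ and $w'$.

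### 2.2 Pooled MPNNs

A message-passing layer replaces the feature $h_u$ of each node by a function of $h_u$, the multiset of its neighbors' features, and optionally the multiset of all features. We describe pooling by select, reduce and connect functions (Grattarola et al., 2022).

**Definition 2.3** (Neighborhood-based pooling). A pooling layer consists of three steps.

- `SEL` accepts or rejects each pair $u,v$ at distance one or two. The decision is symmetric and depends only on $h_u$, $h_v$, whether $u$ and $v$ are adjacent, and $\{\!\{h_w:w\in\mathcal N_u\cap\mathcal N_v\}\!\}$. The supernodes are the connected components of the graph of accepted pairs.
- `RED` computes the feature of a supernode from the multiset of its members' features.
- M-`CON` joins two distinct supernodes if an edge runs between them.

The layer is **edge-based** if it accepts only adjacent pairs and decides from $h_u$ and $h_v$ alone. A **pooled MPNN** is a finite sequence of message-passing and pooling layers, followed by a function of the multiset of final features.

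Pooled MPNNs are permutation invariant, and no layer increases the number of nodes or edges. Edge-based selection is the rule of ClusterPool (Snelleman et al., 2024). Clustering by shared neighbors goes back to Jarvis & Patrick (1973). Our upper bounds allow arbitrary functions in every layer. Our construction uses functions on finite domains, which sum aggregation and multilayer perceptrons can realize (Xu et al., 2019).

### 2.3 Lifts

**Definition 2.4** (Lift of order $r$). A lift $\Lambda$ maps each input graph $\mathcal G$ to a graph $\Lambda(\mathcal G)$ with node features, in which every node has a **scope** $S\in\mathcal S$. Let $\Lambda(\mathcal G)|_S$ be the subgraph induced by the nodes whose scope is contained in $S$. We require:

- **(L1)** The union of the scopes of two adjacent nodes is in $\mathcal S$.
- **(L2)** For $S\in\mathcal S$, every isomorphism $x:\mathcal G[S]\to\mathcal H[S]$ induces an isomorphism $x_*:\Lambda(\mathcal G)|_S\to\Lambda(\mathcal H)|_S$ that preserves features and scopes. The assignment $x\mapsto x_*$ respects identities, composition, and restriction to subsets of $S$.

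The input graph itself is a lift of order 2. The graph linking $r$-tuples to their $(r-1)$-subtuples, on which message passing simulates $r$-WL, has order $r$. Edge types can be encoded by subdividing edges. A lift may perform arbitrary equivariant computations within any $r$ color classes.

## 3 Pooling Is Bounded by 3-WL on the Lift

We begin with an upper bound that holds at every depth and for all graphs.

**Proposition 3.1.** *No pooled MPNN separates two 3-WL equivalent graphs.*

*Proof.* Let both graphs have $N$ nodes. Two ordered pairs of nodes, each from either graph, have the same *type* if Duplicator wins the 3-pebble game starting from them. Call a matrix, given on both graphs, *typed* if its entries depend only on types. The identity, the all-ones matrix $\mathbf 1$ and the adjacency matrix $\mathbf A$ are typed. Entrywise functions of typed matrices are typed. So are products, because Duplicator's bijection for the third pebble matches the terms of the two sums.

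After any number of layers, let $\mathbf E(u,v)$ indicate that the original nodes $u,v$ lie in the same supernode, and let $h(u)$ be the feature of the supernode of $u$. We show by induction that $\mathbf E$ is typed and that $h(u)$ depends only on the type of $(u,u)$. This holds initially.

Under the hypothesis, the supernode size $s(u)=\mathbf E^2(u,u)$ depends only on the type. The adjacency relation of supernodes,
$$\mathbf J(u,v)=\big[(\mathbf{EAE})(u,v)>0\text{ and }\mathbf E(u,v)=0\big],$$
is typed. For a feature $\eta$, so is the diagonal matrix $\mathbf D_\eta$ with entries $[h(u)=\eta]/s(u)$. The entry $(\mathbf J\mathbf D_\eta\mathbf J)(u,v)$ counts the common neighbors with feature $\eta$ of the supernodes of $u$ and $v$. For $u=v$, it counts neighbors. Every entry of $\mathbf 1\mathbf D_\eta\mathbf 1$ is the total number of supernodes with feature $\eta$. Hence message passing preserves the hypothesis, and the matrix $\mathbf F$ of pairs accepted by `SEL` is typed.

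After pooling, the new matrix $\mathbf E'=[(\mathbf E+\mathbf F)^N>0]$ is typed. The entry $(\mathbf E'\mathbf D_\eta\mathbf E')(u,u)$ counts the members with feature $\eta$ of the new supernode of $u$. So `RED` preserves the hypothesis as well.

Finally, some type occurs in both graphs. The constant matrix $\mathbf 1\mathbf D_\eta\mathbf 1$ therefore has the same value on both, and the outputs agree. □

For deterministic ClusterPool, this gives a bound of the kind that Lachi et al. (2025) ask for. We next describe a certificate that defeats all lifts of order $r$ at once. It is a form of path consistency (Montanari, 1974). Let $I_S$ be the set of isomorphisms $\mathcal G[S]\to\mathcal H[S]$, where $I_\emptyset$ consists of the empty map.

**Definition 3.2** ($r$-system). An **$r$-system** between $\mathcal G$ and $\mathcal H$ is a family of nonempty relations $P(S,T)\subseteq I_S\times I_T$, for $S,T\in\mathcal S$, such that:

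- **(P1)** If $S\cup T\in\mathcal S$, every pair in $P(S,T)$ has the form $(z|_S,z|_T)$ with $z\in I_{S\cup T}$.
- **(P2)** $P(S,T)\subseteq P(S,W)\circ P(W,T)$ for all $W\in\mathcal S$.
- **(P3)** $P(T,S)$ is the converse of $P(S,T)$.

**Proposition 3.3.** *If there is an $r$-system between $\mathcal G$ and $\mathcal H$, then $\Lambda(\mathcal G)$ and $\Lambda(\mathcal H)$ are 3-WL equivalent for every lift $\Lambda$ of order $r$.*

*Proof.* Suppose the $i$-th pebble pair lies on nodes of scope $S_i$. Duplicator maintains maps $x_i\in I_{S_i}$ such that $(x_i)_*$ matches these two nodes and $(x_i,x_j)\in P(S_i,S_j)$ for $i\ne j$. Unused pebbles receive the empty scope and the empty map.

Suppose Spoiler picks up the third pair. For every $W\in\mathcal S$, (P2) gives a map $z_W$ with $(x_1,z_W)\in P(S_1,W)$ and $(z_W,x_2)\in P(W,S_2)$. Duplicator plays the bijection that acts as $(z_W)_*$ on the nodes of scope exactly $W$. This maintains the invariant and preserves features.

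If $S_i\cup S_j\in\mathcal S$, then by (P1) and (L2) a single isomorphism $z_*$ matches both pebble pairs, so equality and adjacency are preserved. Otherwise, the two nodes are distinct and, by (L1), nonadjacent in both lifts. □

## 4 Pooling Attains the Bound

Running 3-WL on a lift squares the memory requirement. To see why pooling can avoid this, consider a parity equation $\xi_1+\dots+\xi_{2r}=0$ whose variables belong to $2r$ different color classes. No node of the lift has all of them in its scope. However, the equation says that two statements about $r$ classes each are equivalent, namely $\xi_1+\dots+\xi_r=0$ and $\xi_{r+1}+\dots+\xi_{2r}=0$. It can thus be recorded by merging two nodes.

For parity equations, such classes of half-size sums appear in the lower bounds of Schoenebeck (2008). We show that merging records everything needed for graph isomorphism, including the case of nonabelian symmetries.

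### 4.1 The Boolean Lift

Let color $i$ occur $n_i$ times in the input $\mathcal H$. For $S\in\mathcal S$, put $V_S=\{(i,a):i\in S,\ 1\le a\le n_i\}$, and let $D_S$ be the set of color-preserving bijections from $V_S$ to the nodes of $\mathcal H[S]$. For $A,B\subseteq D_S$ and $S\subseteq T\in\mathcal S$, write
$$A\barwedge B=D_S\setminus(A\cap B),\qquad A^{\uparrow T}=\{x\in D_T:x|_S\in A\}.$$

**Definition 4.1** (Boolean lift). For each $S\in\mathcal S$, the graph $\Lambda_r(\mathcal H)$ has the following nodes of scope $S$, and only the edges listed.

- An **event** $(S,A)$ for every $A\subseteq D_S$. It is adjacent to $(T,A^{\uparrow T})$ whenever $S\subsetneq T\in\mathcal S$.
- A **gate** and an **output** for every pair $A,B\subseteq D_S$. The gate is adjacent to $(S,A)$, to $(S,B)$ and to the output. The output is also adjacent to $(S,A\barwedge B)$.
- A **test** $(S,\tau)$ for every graph $\tau$ on $V_S$. It is adjacent to $(S,D_S)$ and to the event consisting of all $x\in D_S$ that are isomorphisms $\tau\to\mathcal H[S]$.

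The feature of a node is its kind. Tests also carry $(S,\tau)$, and the events $\bot=(\emptyset,\emptyset)$ and $\top=(\emptyset,D_\emptyset)$ carry distinct marks.

Isomorphisms act on $D_S$ by composition, so $\Lambda_r$ is a lift of order $r$. Suppose all color classes have size at most $c$, and charge each edge to the larger scope of its endpoints. Each scope then accounts for a number of nodes and edges bounded in terms of $c$ and $r$. The lift therefore has size $O_{c,r}(n^r)$.

Now fix $\mathcal G$ and number the nodes within each of its color classes. Then $\mathcal G[S]$ is a graph on $V_S$, and $I_S\subseteq D_S$.

**Definition 4.2** (The network $\Phi_{\mathcal G}$). The first pooling layer accepts two events if they are adjacent or have a test $(S,\mathcal G[S])$ as a common neighbor. The following block of pooling layers is then repeated as many times as $\Lambda_r(\mathcal G)$ has events.

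1. Accept two gates if they have the same event neighbors.
2. Accept two outputs if they have a common gate neighbor.
3. Accept two events if they have a common output neighbor.

`RED` keeps the kind and all marks of the members. The network returns 0 if some final node carries both marks, and 1 otherwise.

To implement the first step of the block, a message-passing layer stores the number of event neighbors of each gate. `SEL` then compares the two stored numbers with the number of common event neighbors.

Let $\approx$ be the smallest equivalence relation on the events of $\Lambda_r(\mathcal H)$ such that:

- **(R1)** $(S,A)\approx(T,A^{\uparrow T})$ for $S\subseteq T$.
- **(R2)** $(S,I_S)\approx(S,D_S)$.
- **(R3)** If $(S,A)\approx(T,A')$ and $(S,B)\approx(T,B')$, then $(S,A\barwedge B)\approx(T,A'\barwedge B')$.

This is a congruence closure (Downey et al., 1980). It glues Boolean algebras together, as in the partial Boolean algebras of Kochen & Specker (1967).

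**Lemma 4.3.** *The network $\Phi_{\mathcal G}$ returns 1 on $\Lambda_r(\mathcal H)$ if and only if $\top\not\approx\bot$. It returns 1 on $\Lambda_r(\mathcal G)$.*

*Proof.* Only nodes of the same kind are ever merged. After the first layer, the partition of the events is the one generated by (R1) and (R2).

Consider a block that starts with an event partition $\pi$. Gates merged earlier have the same set of input classes under $\pi$, because the partition only becomes coarser. Outputs merged earlier belong to merged gates. After step 1, two gates are therefore together exactly when their sets of input classes coincide. After step 2, two outputs are together exactly when their gates are. Since $\barwedge$ is commutative, step 3 performs exactly the merges that (R3) demands for $\pi$. Each block either reduces the number of event classes or finds $\pi$ closed under (R3). Hence the final partition is $\approx$.

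For $\mathcal H=\mathcal G$, call $(S,A)$ true if $A$ contains the identity map. Having the same truth value is an equivalence relation that satisfies (R1)–(R3) and separates $\top$ from $\bot$. □

### 4.2 Supernodes Encode Relations Between Scopes

The pooled graph implicitly stores a relation for every two scopes:
$$K(S,T)=\{(x,y)\in D_S\times D_T:\ x\in A\Leftrightarrow y\in B\ \text{ whenever }(S,A)\approx(T,B)\}.$$
We say that $A$ and $B$ *agree on* a relation if $x\in A\Leftrightarrow y\in B$ holds for all its pairs $(x,y)$.

**Lemma 4.4.** *If $A\subseteq D_S$ and $B\subseteq D_T$ agree on $K(S,T)$, then $(S,A)\approx(T,B)$.*

*Proof.* Let $\mathfrak B$ be the family of subsets $A'\sqcup B'$ of the disjoint union $D_S\sqcup D_T$ with $(S,A')\approx(T,B')$. It contains the empty set, since $(S,\emptyset)\approx\bot\approx(T,\emptyset)$. By (R3) it is closed under $\barwedge$, so it is a Boolean algebra of sets. We show that $A\sqcup B$ is a union of its atoms.

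Let $A_0\sqcup B_0$ be an atom. If both parts are nonempty, then $A_0\times B_0\subseteq K(S,T)$. The atom thus lies inside $A\sqcup B$ or is disjoint from it.

If $B_0=\emptyset$, then $(S,A_0)\approx(T,\emptyset)\approx(S,\emptyset)$. Take $x\in A_0$. Intersection is obtained by two applications of $\barwedge$, so (R3) gives
$$(S,\{x\}\cap A_0)\approx(S,\{x\}\cap\emptyset)\approx(T,\emptyset).$$
Thus $\{x\}\sqcup\emptyset\in\mathfrak B$, and the atom is a single point. The case $A_0=\emptyset$ is symmetric. □

A relation $Q$ is *rectangular* if any two sets $Q(x)$ and $Q(x')$ are equal or disjoint. The next lemma is the central step. It shows that, for rectangular relations, the transitivity of merging replaces the matrix product of 3-WL.

**Lemma 4.5.** *Let $K(S,W)\subseteq Q\subseteq D_S\times D_W$ and $K(W,T)\subseteq Q'\subseteq D_W\times D_T$. If $Q$, $Q'$ and $R=Q\circ Q'$ are rectangular, then $K(S,T)\subseteq R$.*

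*Proof.* Let $(x,y)\in K(S,T)$. Define $B=R(x)$, $A=\{x'\in D_S:R(x')=B\}$, and
$$C=\{z\in D_W:\ z\in Q(x'')\text{ for some }x''\in A,\ \text{ or }\ Q'(z)\cap B\neq\emptyset\}.$$

**$A$ and $C$ agree on $Q$.** Let $(x',z)\in Q$. If $x'\in A$, then $z\in C$. Conversely, let $z\in C$. If $z\in Q(x'')$ with $x''\in A$, then $Q(x')=Q(x'')$ and so $R(x')=B$. If $Q'(z)$ meets $B$, then $R(x')$ meets $R(x)$, and again $R(x')=B$. In both cases $x'\in A$.

**$C$ and $B$ agree on $Q'$.** Let $(z,y')\in Q'$. If $y'\in B$, then $z\in C$. Conversely, let $z\in C$. If $z\in Q(x'')$ with $x''\in A$, then $y'\in R(x'')=B$. If $Q'(z)$ meets $B$, then it meets $Q'(z')$ for some $z'\in Q(x)$. Hence $y'\in Q'(z)=Q'(z')\subseteq B$.

Lemma 4.4 now gives $(S,A)\approx(W,C)\approx(T,B)$. Since $x\in A$ and $(x,y)\in K(S,T)$, we obtain $y\in B=R(x)$. □

Rectangularity comes from the known view of isomorphism as a constraint problem over cosets (Lasota, 2014; Berkholz & Grohe, 2017). Call $Q\subseteq D_S\times D_T$ a *coset relation* if it contains
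$$(x_1x_2^{-1}x_3,\ y_1y_2^{-1}y_3)$$
whenever it contains $(x_1,y_1)$, $(x_2,y_2)$ and $(x_3,y_3)$. The empty relation is allowed. Coset relations are closed under intersection. They are also closed under composition, as one sees by applying the same operation to the three middle elements. Applying the operation to $(x,y),(x',y),(x',y')$ yields $(x,y')$, so they are rectangular.

**Proposition 4.6.** *If $\top\not\approx\bot$, there is an $r$-system between $\mathcal G$ and $\mathcal H$.*

*Proof.* Let $P^0(S,T)=\{(z|_S,z|_T):z\in I_{S\cup T}\}$ if $S\cup T\in\mathcal S$, and $P^0(S,T)=I_S\times I_T$ otherwise. Define
$$P^{t+1}(S,T)=P^t(S,T)\cap\bigcap_{W\in\mathcal S}P^t(S,W)\circ P^t(W,T).$$
All of these are coset relations. The decreasing sequence stabilizes at a family $P$ that satisfies (P1)–(P3). It remains to show that its members are nonempty.

We claim that $K(S,T)\subseteq P^t(S,T)$ for all $S,T$ and $t$. First,
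$$(S,I_S)\approx(S,D_S)\approx\top\approx(T,D_T),$$
and likewise with $S$ and $T$ exchanged. Hence $K(S,T)\subseteq I_S\times I_T$.

Next, suppose $U=S\cup T\in\mathcal S$. If $(x,z)\in K(S,U)$, then (R1) applied to $\{x\}$ gives $z|_S=x$. So $K(S,U)\subseteq P^0(S,U)$, and symmetrically $K(U,T)\subseteq P^0(U,T)$. Lemma 4.5 yields
$$K(S,T)\subseteq P^0(S,U)\circ P^0(U,T)=P^0(S,T).$$
This proves the claim for $t=0$. The induction step is Lemma 4.5, applied once for each $W$.

The only events of scope $\emptyset$ are $\top$ and $\bot$. As they are inequivalent, $K(\emptyset,\emptyset)$ is nonempty, and so is $P(\emptyset,\emptyset)$. By (P2), every $P(\emptyset,T)$ is nonempty. Applying (P2) to $P(\emptyset,T)$ with $W=S$ shows that every $P(S,T)$ is nonempty. □

We can now state the characterization. It holds for color classes of any size, since a bound on them is needed only to control the size of $\Lambda_r$.

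**Theorem 4.7.** *Let $r\ge2$, and let $\mathcal G,\mathcal H$ have the same color class sizes. The following are equivalent.*

1. *$\Phi_{\mathcal G}$ separates $\Lambda_r(\mathcal G)$ and $\Lambda_r(\mathcal H)$.*
2. *Some pooled MPNN separates $\Lambda(\mathcal G)$ and $\Lambda(\mathcal H)$ for some lift $\Lambda$ of order $r$.*
3. *3-WL separates $\Lambda(\mathcal G)$ and $\Lambda(\mathcal H)$ for some lift $\Lambda$ of order $r$.*
4. *There is no $r$-system between $\mathcal G$ and $\mathcal H$.*

*Proof.* The implication $1\Rightarrow2$ is immediate. Proposition 3.1 gives $2\Rightarrow3$, and Proposition 3.3 gives $3\Rightarrow4$. If 4 holds, then $\top\approx\bot$ by Proposition 4.6. By Lemma 4.3, the network returns 0 on $\Lambda_r(\mathcal H)$ and 1 on $\Lambda_r(\mathcal G)$. □

Thus $\Phi_{\mathcal G}$ is the indicator function of the graphs that no pooled MPNN on any lift of order $r$ can tell apart from $\mathcal G$.

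## 5 Position in the Weisfeiler-Leman Hierarchy

### 5.1 Neighborhood-Based Pooling Doubles the Order

**Theorem 5.1.** *Let $r\ge2$, and let $\mathcal G$ have $n$ nodes and color classes of size at most $c$. On inputs $\mathcal H$ with the same class sizes, $\Phi_{\mathcal G}$ works on at most $O_{c,r}(n^r)$ nodes and edges. It separates $\mathcal G$ from every such $\mathcal H$ that $2r$-WL separates from $\mathcal G$.*

*Proof.* The size bound follows from Section 4.1. By Theorem 4.7, it suffices to turn an $r$-system $P$ into a strategy for Duplicator with $2r$ pebble pairs.

Let $(x,y)\in P(S,T)$ and $S'\subseteq S$. By (P2), there is a map $z$ with $(x,z)\in P(S,S')$ and $(z,y)\in P(S',T)$. By (P1), $z=x|_{S'}$. Together with (P3), this shows that $P$ is closed under restricting either component. Restricting both components to single colors and using (P1) with $r\ge2$ gives
$$(x,y)\in P(S,T)\ \Longrightarrow\ x\cup y\text{ is a well-defined isomorphism }\mathcal G[S\cup T]\to\mathcal H[S\cup T].\tag{1}$$

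Divide the pebble pairs into two groups of size $r$, and let $S$ and $T$ be the sets of colors pebbled by the two groups. Duplicator maintains a pair $(x,y)\in P(S,T)$ such that $x$ matches the pebbles of the first group and $y$ matches those of the second. By (1), such a position is not lost.

Suppose Spoiler picks up a pair of the first group, the other case being symmetric. The rest of that group occupies a set $S'$ of at most $r-1$ colors, and $(x|_{S'},y)\in P(S',T)$. For each color $i$, apply (P2) with $W=S'\cup\{i\}$. This gives a map $z_i$ with $(z_i,y)\in P(W,T)$, which extends $x|_{S'}$ by (P1). Duplicator plays the bijection that acts as $z_i$ on color $i$. If Spoiler chooses a node of color $i$, then $(z_i,y)$ restores the invariant. □

The colors may themselves come from message passing. The theorem therefore also applies to uncolored graphs whose classes have bounded size after color refinement. On some inputs the gain is larger than a factor of two.

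**Example 5.2.** Suppose there are at most $3r$ colors, and partition them into $S,T,W\in\mathcal S$. An $r$-system provides $(x,y)\in P(S,T)$ and, by (P2), a map $z\in I_W$ related to both. By (1), $x\cup y\cup z$ is an isomorphism. Hence $\Phi_{\mathcal G}$ separates $\mathcal G$ from every non-isomorphic graph with the same class sizes. This includes the CFI pair over the complete graph $K_{3r}$, which is $(3r-1)$-WL equivalent by Fact 2.2.

The value $3r$ matches the one that Roberson & Seppelt (2024) found for the Lasserre hierarchy. As a guarantee, however, $2r$ cannot be improved.

**Theorem 5.3.** *For every $r\ge2$, there are two graphs that $(2r+1)$-WL separates, but no pooled MPNN on any lift of order $r$ does.*

*Proof.* Let $\Gamma$ consist of a clique on $2r+1$ *hubs* and, for every set of three hubs, $3r+1$ further vertices adjacent to exactly these three. Its treewidth is $2r$, so $(2r+1)$-WL separates $\mathcal X_0(\Gamma)$ and $\mathcal X_1(\Gamma)$. Define
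$$P(S,T)=\{(f|_S,f|_T):f\text{ has its hole at a hub outside }S\cup T\}.$$
These relations are nonempty because $|S\cup T|\le2r$, and they satisfy (P1) and (P3).

For (P2), let $f$ have its hole at a hub $j\notin S\cup T$, and let $W\in\mathcal S$. Choose hubs $j'\notin S\cup W$ and $j''\notin W\cup T$. Since $|S\cup T\cup W|\le3r$, some non-hub $w\notin S\cup T\cup W$ is adjacent to $j$, $j'$ and $j''$.

The flip $g=f+jw$ has its hole at $w$ and agrees with $f$ on $S\cup T$. The flip $g+wj'$ has its hole at $j'$ and agrees with $g$ on $S\cup W$. Hence $(f|_S,g|_W)\in P(S,W)$. In the same way, $g+wj''$ shows that $(g|_W,f|_T)\in P(W,T)$. So $P$ is an $r$-system, and Theorem 4.7 applies. □

### 5.2 Edge-Based Pooling Does Not Double the Order

The network $\Phi_{\mathcal G}$ merges nodes that are not adjacent. We now show that no choice of lift lets edge-based layers replace this step. The result covers MPNNs without pooling as a special case.

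**Theorem 5.4.** *For every $r\ge2$, there are two graphs that $(r+2)$-WL separates, but no pooled MPNN with only edge-based pooling layers does, on any lift of order $r$.*

*Proof.* Let $\Gamma$ consist of a clique on $r+1$ hubs, one of which is $v_0$, and $r(r+1)+1$ further vertices adjacent to exactly the hubs. Its treewidth is $r+1$, so $(r+2)$-WL separates its CFI pair. Let $L=\Lambda(\mathcal X_0)$ and $L'=\Lambda(\mathcal X_1)$. By (L1) and (L2), the cycle space $Z=\{f:\partial f=0\}$ acts by automorphisms on both. We describe the two lifts as voltage graphs (Gross & Tucker, 1987) over one graph of orbits.

**Matching the orbits.** For hubs $j,j'$, let $[jj']$ denote their edge, with $[jj]=0$. Put
$$f_j=[v_0j],\qquad\delta(j,j')=f_j+f_{j'}+[jj']\in Z.$$
If $S\in\mathcal S$ and $j\notin S$, then $f_j$ induces an isomorphism $L|_S\to L'|_S$, which commutes with $Z$ because flips commute. If also $j'\notin S$, then $f_{j'}$ and $f_j+\delta(j,j')$ induce the same map. The node orbits and edge orbits of $L$ thus correspond to those of $L'$, independently of the hub used. Let $\Omega$ be the resulting multigraph of orbits, with loops allowed.

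For each node orbit $O$, choose a representative $u_O$ in $L$ and a hub $j_O$ outside its scope. Put $u'_O=(f_{j_O})_*u_O$. The two representatives have the same feature and the same stabilizer $Z_O$. By (L2), $Z_O$ contains every cycle that avoids the scope of $O$.

An edge orbit $e$ between $O$ and $O'$ consists of the edges $\{y\,u_O,(y+z_e)\,u_{O'}\}$, $y\in Z$, for some label $z_e\in Z$. By (L1), some hub $j_e$ avoids both scopes. Applying $f_{j_e}$ shows that in $L'$ the orbit $e$ has the label
$$z'_e=z_e+\delta(j_O,j_e)+\delta(j_e,j_{O'}).$$

**Comparing the labels.** We claim that every closed walk $O_0,e_1,O_1,\dots,e_\ell,O_\ell=O_0$ in $\Omega$ satisfies
$$\sum_{t}(z_{e_t}+z'_{e_t})\in\sum_tZ_{O_t}.\tag{2}$$
The terms $f_j$ cancel, so the left side is the sum of the edges along the closed walk of hubs $j_{O_0},j_{e_1},j_{O_1},\dots,j_{O_0}$. To each step of this walk, attach the neighboring orbit $O_t$, whose scope avoids both ends of the step.

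Discard stationary steps and split the walk into closed walks without repeated hubs. Each piece has at most $r+1$ steps, so its attached scopes cover at most $r(r+1)$ vertices and miss some non-hub $w$. The piece is the sum of the triangles $jj'w$ over its steps $jj'$. Each triangle avoids the scope attached to its step and therefore lies in the corresponding stabilizer. This proves (2).

**Counting supernodes.** Let $F$ be any set of edges of $\Omega$, and contract the corresponding edges in both lifts. Changing representatives does not affect label sums along closed walks. We may thus choose them separately in $L$ and $L'$ so that both labels vanish on a spanning forest of $(V(\Omega),F)$, while (2) remains valid.

Let $\mathcal C$ be a component of $(V(\Omega),F)$. Let $Z_{\mathcal C}$ be generated by the $Z_O$ with $O\in\mathcal C$ and the labels of the $F$-edges in $\mathcal C$. The supernodes over $\mathcal C$ are the sets $\{y\,u_O:O\in\mathcal C,\ y\in Y\}$, where $Y$ is a coset of $Z_{\mathcal C}$. For any edge $e$ of $\Omega$ with both ends in $\mathcal C$, close it up through the forest. Then (2) gives
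$$z_e+z'_e\in\sum_{O\in\mathcal C}Z_O.\tag{3}$$
So $Z_{\mathcal C}$ is the same for both lifts, and so is the number of supernodes over $\mathcal C$. The group $Z$ permutes these supernodes transitively.

Consider the supernode over $\mathcal C$ with $Y=Z_{\mathcal C}$. Its neighbors over a component $\mathcal D$ correspond to the cosets of $Z_{\mathcal D}$ contained in
$$\bigcup_{e\text{ between }\mathcal C\text{ and }\mathcal D}(z_e+Z_{\mathcal C}+Z_{\mathcal D}),$$
with the supernode itself excluded if $\mathcal C=\mathcal D$. For $\mathcal C=\mathcal D$, this union is the same in both lifts by (3). For $\mathcal C\ne\mathcal D$, apply (2) to a closed walk through two such edges. It shows that $z_e+z'_e$ modulo $Z_{\mathcal C}+Z_{\mathcal D}$ does not depend on $e$, so the two unions are translates of each other. In either case, the number of neighbors over $\mathcal D$ is the same in both lifts.

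**Induction over the layers.** We maintain that both current graphs arise by contracting the same set $F$, and that all supernodes over a component have one common feature in both graphs. Initially this holds with $F=\emptyset$. Message passing preserves it by the counts above.

An edge-based layer accepts all or none of the edges between supernodes over $\mathcal C$ and $\mathcal D$, with the same decision in both graphs. It therefore enlarges $F$ in the same way. A new supernode over $\mathcal C^+\supseteq\mathcal C$ has $|Z_{\mathcal C^+}|/|Z_{\mathcal C}|$ members over $\mathcal C$ in both graphs, so `RED` preserves the invariant. The final multisets of features are thus equal. □

Since $r+2\le2r$, neighborhood-based pooling separates this pair by Theorem 5.1. It is thus strictly more expressive than edge-based pooling at every order $r\ge2$.

## 6 Conclusion

We characterized the pairs of graphs that message passing with neighborhood-based pooling separates on lifts of order $r$. They are exactly the pairs that 3-WL separates on such lifts. For bounded color classes, a graph of size $O(n^r)$ that only shrinks is enough to match $2r$-WL, whose standard lift has size $\Theta(n^{2r})$. This level is optimal for such pooling, and deterministic edge contraction does not reach it. For the design of pooling operators, the results single out the merging of nodes with shared neighbors.

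The construction has three main limitations. First, $\Phi_{\mathcal G}$ contains $\mathcal G$ in its first layer. Running all these networks in parallel gives a single invariant that is at least as expressive as $2r$-WL, but we do not know whether one network on $O(n^r)$ nodes can achieve this.

Second, the constant in the size of $\Lambda_r$ is exponential in $(c!)^r$, and the network has $O_{c,r}(n^r)$ layers. Its final partition can be computed directly by congruence closure in time $n^r(\log n)^{O(1)}$ for fixed $c$ and $r$ (Downey et al., 1980), but we make no claim about trainability.

Third, the size bound requires bounded color classes. Whether pooling gives a comparable saving on all graphs remains open.
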